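\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\DRCR}{\mathrm{DRCR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bd}{\bm{\delta}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}

\title{A direct proof that the optimal distributionally-robust competitive ratio is concave in the prediction accuracies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributionally-robust competitive ratio (DRCR) evaluates an online algorithm whose predictions are each correct with a guaranteed probability.
Yoshinaga and Kawase (2026) proved that the optimal DRCR is monotone and concave in these probabilities when the predicted sets are nested.
Their proof first derives an exact formula for the DRCR of every algorithm.
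We prove the theorem without any such formula, by mixing two instance distributions.
The argument takes a few lines and does not need the sets to be nested.
The formula itself follows separately from one tail bound.
For the ski rental problem, we replace their multi-step reduction to a finite linear program by a single rounding inequality, which also corrects a boundary case.
Finally, we give a closed form for the critical accuracy, which they compute by linear programming.
\end{abstract}

\section{Introduction}
An online algorithm that uses a prediction is usually judged by two numbers: its competitive ratio when the prediction is right (\emph{consistency}) and its competitive ratio on all instances (\emph{robustness})~\citep{PSK18,LV21}.
Neither number reflects how often the prediction is right.
\citet{SHCHWB24} introduced a measure that does, and \citet{YK26} extended it to several predictions.

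Let $\mathcal{I}$ be the instance set of a minimization problem.
For an algorithm $A$, write $\rho_A(I)=\mathrm{ALG}(I)/\mathrm{OPT}(I)$ for the ratio of its expected cost on $I$ to the offline optimum.
A prediction consists of a \emph{consistent set} $\Theta_i\subseteq\mathcal{I}$ and an \emph{accuracy} $1-\delta_i$.

\begin{dfn}[\citealp{SHCHWB24,YK26}]\label{dfn:DRCR}
Fix $\Theta_1,\dots,\Theta_n$. For $\bd\in[0,1]^n$, let $\D_{\bd}$ be the set of distributions $d$ on $\mathcal{I}$ with $\Pr_{I\sim d}[I\notin\Theta_i]\le\delta_i$ for every $i$. The DRCR of $A$ and the optimal DRCR are
\[
\DRCR_{\bd}(A)=\sup_{d\in\D_{\bd}}\E_{d}[\rho_A]
\qquad\text{and}\qquad
\DRCR^*(\bd)=\inf_A\DRCR_{\bd}(A).
\]
\end{dfn}

The main theorem of \citet{YK26} states that $\DRCR^*$ is monotone and concave in $\bd$, for a single prediction and more generally for \emph{hierarchical} (nested) predictions.
They deduce it from a formula showing that $\DRCR_{\bd}(A)$ is affine in $\bd$.
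To prove the formula, they split $\mathcal{I}$ into the layers $\Theta_i\setminus\Theta_{i-1}$, apply Abel summation to the layer probabilities, and match the resulting bound with a distribution on nearly worst instances.

Our aim is to remove these steps.
An adversary can toss a coin to choose between two distributions, and doing so averages both the error probabilities and the expected ratio.
This fact alone gives concavity.

\subsection{Our results}
In Section~\ref{sec:structure}, we prove the main theorem directly from Definition~\ref{dfn:DRCR} (Theorem~\ref{thm:main}).
The proof uses no lemma and no outside result.
It applies to arbitrary consistent sets, for which $\DRCR_{\bd}(A)$ need not be affine.
We then give a short, independent proof of the formula of \citet[Theorem~3]{YK26}, allowing infinite consistencies as well (Theorem~\ref{thm:formula}).

In Section~\ref{sec:ski}, we turn to ski rental.
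One inequality (Lemma~\ref{lem:round}) yields both the reduction to a finite linear program (LP) and the polyhedral characterization of \citet[Theorems~4 and~5]{YK26}.
It replaces their exclusion of algorithms that never buy, their repeated shifts of probability mass, and their case-by-case removal of constraints.
Their finite LP needs one more purchase day when a prediction interval ends exactly at the purchase price; Appendix~\ref{app:compare} gives a counterexample to the printed version and matches our statements to theirs.
For a single interval, the characterization can be solved by hand, which gives the critical accuracy explicitly (Theorem~\ref{thm:critical}).

\subsection{Related work}
The closest work is \citet{YK26}, which contains the only earlier proof of the main theorem that we know of.
For one prediction, the formula for the DRCR and an LP of size $O(B)$ for ski rental with purchase price $B$ are due to \citet{SHCHWB24}.
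Restricting the adversary to a known family of distributions goes back to \citet{KP00}.

Both devices in Section~\ref{sec:structure} are classical, and our contribution there is to show that they suffice.
Mixing feasible solutions is the usual proof that the value of a convex program is convex in its right-hand side~\citep[Section~5.6]{BV04}.
Integrating tail bounds is the idea of the Choquet integral~\citep{C54}.
Indeed, lower bounds on the probabilities of nested sets define a possibility measure~\citep{DP92}, and Theorem~\ref{thm:formula} can be read as the corresponding upper expectation of \citet{D67}.
In distributionally robust optimization, nested confidence sets have been handled through duality for moment problems~\citep{WKS14,GKZ22}.
We use none of this theory.

The optimal randomized ratio for ski rental is due to \citet{KMMO94}, and Section~\ref{sec:critical} uses the familiar equalizing calculation for that problem.
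Our rounding of purchase days is the net effect of the mass shifts of \citet{YK26}.
The simplification comes from rounding the instance at the same time.

\section{Preliminaries}
We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.
Consistent sets are nonempty, and all sets and ratios are measurable.
Suprema and expectations take values in $[0,\infty]$, with $0\cdot\infty=0$.
Call $\bd\in[0,1]^n$ \emph{feasible} if $\D_{\bd}\neq\emptyset$.
If the consistent sets have a common instance, as nested sets do, then every $\bd$ is feasible.

The predictions are \emph{hierarchical} if $\Theta_1\subseteq\dots\subseteq\Theta_n$ and $\delta_1\ge\dots\ge\delta_n$.
In that case we put $(\Theta_0,\delta_0)=(\emptyset,1)$ and $(\Theta_{n+1},\delta_{n+1})=(\mathcal{I},0)$, and define
\[
w_i=\delta_{i-1}-\delta_i\ge0,\qquad c_i(A)=\sup_{I\in\Theta_i}\rho_A(I)\qquad(i\in[n+1]).
\]
Thus $\sum_{i>k}w_i=\delta_k$ for $0\le k\le n+1$, and $c_i(A)$ is non-decreasing in $i$.
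The first $n$ values $c_i(A)$ are the consistencies of $A$, and $c_{n+1}(A)$ is its robustness.

\begin{dfn}[Ski rental with prediction intervals]
Skis cost $1$ per day to rent and an integer $B\ge2$ to buy.
An instance is the number $\tau\in\N$ of skiing days.
Each $\Theta_i$ is an integer interval $[\ell_i,u_i]$, where $u_i=\infty$ is allowed.
An algorithm is a distribution $f$ of the purchase day $t\in\N\cup\{\infty\}$, where $t=\infty$ means never buying.
The cost and the ratios are
\[
C(t,\tau)=\begin{cases}t-1+B&\text{if }t\le\tau,\\ \tau&\text{if }t>\tau,\end{cases}
\qquad
\rho(t,\tau)=\frac{C(t,\tau)}{\min\{\tau,B\}},
\qquad
\rho_f(\tau)=\sum_t f_t\,\rho(t,\tau).
\]
\end{dfn}

\section{Structure of the DRCR}\label{sec:structure}
We first prove the main theorem and then the formula for hierarchical predictions.
Neither proof uses the other.

\subsection{Concavity by mixing distributions}

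\begin{thm}\label{thm:main}
For arbitrary consistent sets $\Theta_1,\dots,\Theta_n$, the feasible vectors $\bd$ form a convex set, on which $\DRCR^*$ is concave and non-decreasing in each $\delta_i$.
\end{thm}
\begin{proof}
Increasing $\delta_i$ can only enlarge $\D_{\bd}$, which gives monotonicity.

Let $\bd,\bd'$ be feasible, let $0<\lambda<1$, and put $\bd''=\lambda\bd+(1-\lambda)\bd'$.
For $d\in\D_{\bd}$ and $d'\in\D_{\bd'}$, the mixture $\lambda d+(1-\lambda)d'$ misses each $\Theta_i$ with probability at most $\delta''_i$, so it lies in $\D_{\bd''}$.
Hence $\bd''$ is feasible, and every algorithm $A$ satisfies
\[
\DRCR_{\bd''}(A)\ \ge\ \sup_{d\in\D_{\bd},\,d'\in\D_{\bd'}}\bigl(\lambda\,\E_d[\rho_A]+(1-\lambda)\,\E_{d'}[\rho_A]\bigr)
\ \ge\ \lambda\,\DRCR^*(\bd)+(1-\lambda)\,\DRCR^*(\bd'),
\]
since $d$ and $d'$ are chosen independently of each other. Take the infimum over $A$.
\end{proof}

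The case $n=1$ is Theorem~2 of \citet{YK26}, and the hierarchical case is the conclusion of their Section~3.2.\footnote{That section says ``non-increasing'', which is the direction with respect to the accuracies $1-\delta_i$.}

Without nesting, a proof through affinity is not available.
For example, take three instances $a,b,c$ on which $A$ has ratios $1,2,2$, and let $\Theta_1=\{a,b\}$ and $\Theta_2=\{a,c\}$.
Then $\DRCR_{\bd}(A)=1+\min\{1,\delta_1+\delta_2\}$.

\subsection{Convex combination representation from a tail bound}

\begin{thm}[{\citealp[Theorem~3]{YK26}}]\label{thm:formula}
For hierarchical predictions, every algorithm $A$ satisfies
\[
\DRCR_{\bd}(A)=\sum_{i=1}^{n+1}w_i\,c_i(A).
\]
\end{thm}
\begin{proof}
Fix $d\in\D_{\bd}$ and $s\ge0$.
Let $k$ be the largest index with $c_k(A)\le s$, or $0$ if there is none.
An instance with ratio above $s$ lies outside $\Theta_k$, so
\[
\Pr_{I\sim d}[\rho_A(I)>s]\ \le\ \delta_k\ =\sum_{i:\,c_i(A)>s}w_i .
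\]
Integrating over $s\ge0$ gives $\E_d[\rho_A]\le\sum_i w_i\,c_i(A)$.

For the converse we use the same kind of distribution as \citet{YK26}.
Choose any $I_i\in\Theta_i$ for $i\in[n+1]$, and draw $I_i$ with probability $w_i$.
The result misses $\Theta_k$ with probability at most $\sum_{i>k}w_i=\delta_k$, so $\DRCR_{\bd}(A)\ge\sum_i w_i\,\rho_A(I_i)$.
Take the supremum over each $I_i$.
\end{proof}

\section{Application: Ski rental}\label{sec:ski}
Section~\ref{sec:LP} shows that finitely many purchase days and instances suffice.
Section~\ref{sec:poly} describes the accuracies for which the optimal DRCR is at least a given value, and Section~\ref{sec:critical} evaluates that description for one interval.

\subsection{A finite LP by rounding}\label{sec:LP}
Define
\[
S=[B]\cup\{u_i+1\mid u_i<\infty\},\qquad
T=[B-1]\cup\{u_i\mid u_i<\infty\}\cup\{N\},
\]
where $N=B+\max(S\cup\{\ell_1,\dots,\ell_n\})$ represents a long season.
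Each set has at most $B+n$ elements.
We round purchase days down and instances up.
Let $\underline{t}$ be the largest element of $S$ that is at most $t$, and let $\overline{\tau}$ be the smallest element of $T$ that is at least $\min\{\tau,N\}$.

\begin{lemma}\label{lem:round}
Let $t\in\N\cup\{\infty\}$ and $\tau\in\N$. Every prediction interval containing $\tau$ contains $\overline{\tau}$, and
\[
\rho(\underline{t},\tau)\le\rho(t,\overline{\tau}).
\]
\end{lemma}
\begin{proof}
The first claim holds because $N\ge\ell_i$ and every finite $u_i$ belongs to $T$.
For the second, either $\overline{\tau}=\tau$ or both are at least $B$, so it suffices to show $C(\underline{t},\tau)\le C(t,\overline{\tau})$.
We always have
\[
C(\underline{t},\tau)\le\underline{t}-1+B\le\min\{t-1+B,\ N\},
\]
which is enough if $t\le\overline{\tau}$ or $\overline{\tau}=N$.
Otherwise $\overline{\tau}+1$ belongs to $S$ and is at most $t$.
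Then $\underline{t}>\overline{\tau}\ge\tau$, and $C(\underline{t},\tau)=\tau\le\overline{\tau}=C(t,\overline{\tau})$.
\end{proof}

Let $\underline{f}$ be the distribution of $\underline{t}$ when $t\sim f$.
It is supported on $S$, and it equals $f$ if $f$ is supported on $S$.
Averaging the lemma over $t\sim f$ gives
\begin{equation}\label{eq:round}
\rho_{\underline{f}}(\tau)\le\rho_f(\overline{\tau})\qquad(\tau\in\N).
\end{equation}

For hierarchical predictions, let $i(\tau)$ be the least $i\in[n+1]$ with $\tau\in\Theta_i$.
Given a set $S'$ of purchase days and a set $T'$ of instances, let $\mathrm{LP}(S',T')$ be the following program in $(f,c)$:
\[
\min\ \sum_{i=1}^{n+1}w_ic_i
\quad\text{s.t.}\quad
\rho_f(\tau)\le c_{i(\tau)}\ \ (\tau\in T'),\quad
0\le c_1\le\dots\le c_{n+1},\quad
f\text{ is a distribution on }S'.
\]
The infinite program of \citet{YK26} is $\mathrm{LP}(\N,\N)$.

\begin{thm}\label{thm:LP}
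For hierarchical predictions, all programs $\mathrm{LP}(S',T')$ with $S\subseteq S'\subseteq\N\cup\{\infty\}$ and $T\subseteq T'\subseteq\N$ have value $\DRCR^*(\bd)$.
An optimal solution $(f,c)$ of the finite program $\mathrm{LP}(S,T)$ is optimal for each of them, and $f$ is an optimal algorithm.
\end{thm}
\begin{proof}
If $(f,c)$ is feasible for one of these programs, then $(\underline{f},c)$ is feasible for all of them, because
\[
\rho_{\underline{f}}(\tau)\le\rho_f(\overline{\tau})\le c_{i(\overline{\tau})}\le c_{i(\tau)}\qquad(\tau\in\N).
\]
So they share a value $V$.
The finite program is feasible and bounded below, so it has an optimal solution $(f,c)$.
Since $\underline{f}=f$, this solution is feasible for all the programs.
In particular $c_i(f)\le c_i$, and Theorem~\ref{thm:formula} gives $\DRCR_{\bd}(f)\le V$.

Conversely, any algorithm $g$ is feasible for $\mathrm{LP}(\N\cup\{\infty\},T)$ together with the numbers $\max_{\tau\in T\cap\Theta_i}\rho_g(\tau)$, which are at most $c_i(g)$.
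Hence $V\le\DRCR_{\bd}(g)$, again by Theorem~\ref{thm:formula}.
\end{proof}

\subsection{A polyhedral description of the accuracies}\label{sec:poly}
The next result needs neither nesting nor Theorem~\ref{thm:formula}.
We use the minimax theorem in the following form: if $\Phi$ is bilinear and $P,Q$ are nonempty polytopes, then $\min_{x\in P}\max_{y\in Q}\Phi(x,y)=\max_{y\in Q}\min_{x\in P}\Phi(x,y)$~\citep{vN28}.

\begin{thm}\label{thm:poly}
For arbitrary prediction intervals and feasible $\bd$, we have $\DRCR^*(\bd)\ge v$ if and only if some distribution $(d_\tau)_{\tau\in T}$ satisfies
\begin{equation}\label{eq:system}
\sum_{\tau\in T}d_\tau\,\rho(t,\tau)\ge v\quad(t\in S),
\qquad\qquad
\sum_{\tau\in T\setminus\Theta_i}d_\tau\le\delta_i\quad(i\in[n]).
\end{equation}
These conditions are linear in $(d,\bd)$.
\end{thm}
\begin{proof}
Let $Q$ be the polytope of members of $\D_{\bd}$ supported on $T$.
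By Lemma~\ref{lem:round}, replacing $\tau$ with $\overline{\tau}$ maps $\D_{\bd}$ into $Q$.
So $Q\ne\emptyset$, and by \eqref{eq:round} every algorithm $f$ satisfies
\[
\DRCR_{\bd}(\underline{f})\le\max_{d\in Q}\E_d[\rho_f]\le\DRCR_{\bd}(f).
\]
We may therefore restrict attention to $f$ supported on $S$, for which both inequalities are equalities.
The minimax theorem gives $\DRCR^*(\bd)=\max_{d\in Q}\min_{t\in S}\sum_\tau d_\tau\,\rho(t,\tau)$.
\end{proof}

\subsection{The critical accuracy in closed form}\label{sec:critical}
Consider one interval $\Theta=[\ell,u]$.
Put $q=1-1/B$ and $R=1/(1-q^B)$, the optimal competitive ratio without predictions.
\citet{YK26} define the \emph{critical accuracy} $\delta^*$ as the least $\delta$ with $\DRCR^*(\delta)=R$.
Let
\[
p_\tau=\frac{R\,\tau\,q^{\tau-1}}{B^2}\quad(\tau\in[B-1]),\qquad p=R\,q^{B-1}.
\]

\begin{thm}\label{thm:critical}
We have $\DRCR^*(\delta)\le R$, with equality if and only if $\delta\ge\delta^*$, where
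\begin{equation}\label{eq:critical}
1-\delta^*=\sum_{\ell\le\tau\le\min\{u,B-1\}}p_\tau\ +\ p\cdot\min\Bigl\{1,\ \max\Bigl\{0,\frac{u-B+1}{B}\Bigr\}\Bigr\}.
\end{equation}
\end{thm}
\begin{proof}
For a distribution $d$ on $T$, let $X_t=\sum_{\tau\ge t}d_\tau/\min\{\tau,B\}$ and $Y_t=X_1+\dots+X_t$, so that $Y_0=0$ and $Y_B=1$.
Counting rent and purchase separately gives $\sum_\tau d_\tau\rho(t,\tau)=Y_{t-1}+BX_t$.
Hence the constraint for $t$ in \eqref{eq:system} reads
\[
v-Y_t\le q\,(v-Y_{t-1}).
\]
Chaining these for $t=1,\dots,B$ yields $v-1\le q^Bv$, that is, $v\le R$.

For $v=R$ the chain is tight.
So these $B$ constraints hold exactly when all are equalities, that is, when $X_t=Rq^{t-1}/B$ for $t\in[B]$.
Equivalently, $d_\tau=\tau(X_\tau-X_{\tau+1})=p_\tau$ for $\tau<B$, and the remaining mass is $BX_B=p$.
By Theorem~\ref{thm:poly}, $1-\delta^*$ is the largest probability of $\Theta$ obtainable by placing this remaining mass subject to the constraints for $t\in S\setminus[B]$.

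If $u<B$ or $u=\infty$, there is no such constraint and all of $p$ lies on $N$.
This day is outside $\Theta$ in the first case and inside it in the second.
Otherwise $p$ is shared between $u\in\Theta$ and $N\notin\Theta$.
Since $Y_{B-1}+p=R$, the one remaining constraint, for $t=u+1$, is
\[
R\le Y_{B-1}+(u-B+1)\frac pB+(p-d_u)=R+(u-B+1)\frac pB-d_u .
\]
The largest admissible $d_u$ is thus $p\cdot\min\{1,(u-B+1)/B\}$, which proves \eqref{eq:critical}.
\end{proof}

For the interval $[3,8]$ considered by \citet{YK26}, the formula gives $\delta^*\approx0.277$ when $B=5$ and $\delta^*\approx0.697$ when $B=10$.

\section{Conclusion}
The optimal DRCR is concave because accuracy guarantees and expected ratios are both linear in the instance distribution.
\citet{YK26} note that practical predictors may fail to be hierarchical.
That assumption matters for the convex combination formula, but monotonicity, concavity, and the polyhedral description for ski rental all hold without it.
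A natural next question is which other online problems admit a rounding inequality like Lemma~\ref{lem:round}.

\appendix
\section{Deferred comparison with the earlier programs}\label{app:compare}
No proof above depends on this appendix.
Assume hierarchical predictions with $u_n<\infty$, so that the index sets of \citet{YK26} consist of finite days.
(Theorems~\ref{thm:LP} and~\ref{thm:poly} cover $u_n=\infty$ directly.)
Their finite program is $\mathrm{LP}(S_0,T_0)$, where
\[
S_0=[B]\cup\{u_i+1\mid u_i>B\},\qquad
T_0=\begin{cases}
\bigl([B]\cup\{\ell_i-1,u_i\mid i\in[n]\}\cup\{u_n+1\}\bigr)\cap\N&\text{if }u_n>B,\\
[B+1]&\text{if }u_n\le B.
\end{cases}
\]

\subsection{The finite LP}
The set $T_0$ contains $T\setminus\{N\}$ and the day $m=\max S$.
The days $m$ and $N$ lie in no prediction interval, and $\rho(t,m)=\rho(t,N)$ for all $t\in S$.
So $\mathrm{LP}(S,T_0)$ is the same program as $\mathrm{LP}(S,T_0\cup\{N\})$, to which Theorem~\ref{thm:LP} applies.
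If no $u_i$ equals $B$, then $S=S_0$ and we obtain their Theorem~4 as stated.

If some $u_i$ equals $B$, then $S=S_0\cup\{B+1\}$, and the extra day cannot in general be omitted.
Take $B=2$ and $\Theta=[1,2]$.
An algorithm supported on $S_0=\{1,2\}$ has ratios $1+f_1$ and $(3-f_1)/2$ on the two days of $\Theta$, so its DRCR is at least $4/3$.
Buying on day $3$ has DRCR $1+\delta$, which is smaller for $\delta<1/3$.
This agrees with \eqref{eq:critical}, which gives $\delta^*=1/3$.

\subsection{The linear system}
With $S$ in place of $S_0$, the system in their Theorem~5 asks for $x,y\ge0$ with $y_0=y_{n+1}=0$ and
\[
\sum_{\tau\in T_0}C(t,\tau)\,x_\tau\ge v\quad(t\in S),\qquad
\sum_{\tau\in T_0:\ i(\tau)=i}\min\{\tau,B\}\,x_\tau+y_{i-1}-y_i\le w_i\quad(i\in[n+1]).
\]
(They print a minus sign before the term $t-1+B$; their dual LP gives the plus sign used here.)
This system is solvable exactly when \eqref{eq:system} is.
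Given a solution $d$ of \eqref{eq:system}, move the mass on $N$ to $m$, and set $x_\tau=d_\tau/\min\{\tau,B\}$ and $y_i=\delta_i-\Pr_{\tau\sim d}[\tau\notin\Theta_i]$.
Conversely, given $(x,y)$, sum the second family of constraints over $i>k$.
This shows that the weights $\min\{\tau,B\}\,x_\tau$ total at most $\delta_k$ outside $\Theta_k$, for $0\le k\le n$.
Add weight on a day of $\Theta_1$ until the total is $1$, and replace each $\tau$ with $\overline{\tau}$.
By Lemma~\ref{lem:round}, the resulting distribution satisfies \eqref{eq:system}.

\end{document}
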